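# Rounding Bounded Degree Spanning Trees with Violation One and Chernoff Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every solution of the LP relaxation of the minimum bounded degree spanning tree problem is a convex combination of trees that exceed the integral degree bounds by at most one. We show that this combination can be chosen so that all linear functions obey the Chernoff bounds of independent rounding, up to a constant factor in the exponent. Concentration of this kind was previously known with violation two. For rational degree bounds, we obtain the same concentration with violation less than $1.97$, and we show that no constant below $7/4$ is possible, even without concentration.

## 1 Introduction

In the minimum bounded degree spanning tree (MBDST) problem, we are given a graph $G=(V,E)$ with edge costs $c$ and integral degree bounds $d$, and we look for a cheapest spanning tree $T$ with $\deg_T(v)\leqslant d(v)$ for all $v\in V$. The standard LP relaxation minimises $c^\top x$ over

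$$P_{BDST}(G,d):=\{x\in P_{ST}(G)\mid x(\delta(v))\leqslant d(v)\ \ \forall v\in V\},$$

where $P_{ST}(G)$ is the spanning tree polytope. The *violation* of a tree $T$ is $\max_v(\deg_T(v)-d(v))$.

Fürer and Raghavachari [6] achieved violation one in the absence of costs. Goemans [7] rounded the LP at no extra cost with violation two, and Singh and Lau [10] lowered this to one. Goemans had conjectured that the support of every extreme point $x$ can be oriented so that each vertex receives at most one unit of the *spare* $1-x$. This would have put $x$ into a matroid intersection polytope of trees with violation one. Chestnut, Nägele and Zenklusen [5] refuted the conjecture. They stress that its appeal lies in the resulting decomposition of LP solutions into trees. Their counterexample first uses rational degree bounds and then simulates these by integral ones.

A decomposition of a point $x^*$ is the same as a random tree with marginals $x^*$. We ask how close to independent its edges can be when the violation is one, and what happens to the violation when the bounds are rational. Goemans' conjecture would not have settled the first point by itself. Indeed, the two perfect matchings of an even cycle are the common bases of two matroids, and the only decomposition of their midpoint is perfectly correlated.

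Swap rounding [4] gives Chernoff bounds for spanning trees, but its violation grows with $|V|$. To our knowledge, the best previous result is due to Bansal [1], who obtained Bernstein's inequality, up to a constant factor in the exponent, together with violation two. We reach violation one.

**Theorem 1.** *There is an absolute constant $\beta$ such that for every graph $G=(V,E)$, every $d\colon V\to\mathbb{Q}$ and every $x^*\in P_{BDST}(G,d)$, there exists a random spanning tree $T$ with the following properties.*

1. *$\Pr[e\in T]=x^*(e)$ for all $e\in E$.*
2. *With probability one, $\deg_T(v)\leqslant\lceil d(v)+0.97\rceil$ for all $v\in V$.*
3. *For all $a\in\mathbb{R}^E$,*
$$\mathbb{E}\big[\exp(a(T)/\beta)\big]\leqslant\prod_{e\in E}\big(1-x^*(e)+x^*(e)\exp(a(e))\big)^{1/\beta}.\tag{1}$$

For integral $d$, the second property says that the violation is at most one. This is optimal because $P_{BDST}(G,d)$ can have fractional extreme points. To interpret (1), let $X\subseteq E$ contain each edge $e$ independently with probability $x^*(e)$. Markov's inequality gives

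$$\Pr[a(T)\geqslant s]\leqslant\Big(\inf_{\theta\geqslant0}\ \exp(-\theta s)\,\mathbb{E}\big[\exp(\theta a(X))\big]\Big)^{1/\beta}.$$

So the inequalities of Chernoff, Bennett and Bernstein all hold for $T$ with the exponent divided by $\beta$. Our proof gives $\beta=33056$, which we have not optimised. Theorem 1 is an existence statement. Lemma 7 gives an algorithmic version, in exact real arithmetic, for bounded vectors $a$, and this is enough for Bernstein's inequality.

For rational $d$, the violation in Theorem 1 is less than $1.97$. Since rational bounds can be simulated at the level of extreme points [5], one might hope for violation one here as well. This is false.

**Theorem 2.** *For every rational $\alpha\in(0,3/4)$, there are a graph $G$, bounds $d\colon V\to\mathbb{Q}$ and a point $x^*\in P_{BDST}(G,d)$ such that every decomposition of $x^*$ into spanning trees uses a tree with violation at least $1+\alpha$. Moreover, for suitable costs, every tree that costs no more than the LP optimum has violation at least $1+\alpha$.*

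Our proof of Theorem 1 starts from the spare counting argument of Bansal, Khandekar and Nagarajan [3] (see also [9]). The total spare on the support of $x$ is at most the dimension of the minimal face of $P_{ST}(G)$ containing $x$. For integral bounds, a vertex that could still be violated by two sees at least two units of spare. Splitting the spare of each edge evenly shows that there are at most as many such vertices as dimensions. The random walk of [1] needs a constant fraction of the dimensions to be free, and it pays for them with a second unit of violation.

We create the free dimensions by exchanging degree constraints for other linear constraints. A vertex with at most three fractional edges receives a weaker constraint, and its neighbours keep a reserve of spare that pays for this constraint should it become tight. Changing constraints during iterative relaxation has precedent in [11], where the new constraints are matroidal.

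Section 2 describes the new constraints and shows that they leave enough room. In Section 3, we run the random walk and prove Theorem 1. Section 4 contains the construction for Theorem 2.

Throughout, $E[S]$ is the set of edges inside $S\subseteq V$, and $y(A):=\sum_{e\in A}y(e)$. For a point $x\in P_{ST}(G)$, we write $z:=1-x$ for the spare, $E^*$ for the support, and $\delta^*(v):=\delta(v)\cap E^*$. An edge is *fractional* if $0<x(e)<1$, and $f(v)$ is the number of fractional edges at $v$. Finally, $F$ is the minimal face of $P_{ST}(G)$ containing $x$, and we call its extreme points the *trees of $F$*.

## 2 Making Room in the Degree Constraints

Let $b(v):=\lceil d(v)+0.97\rceil$, so that $x^*(\delta(v))\leqslant b(v)-0.97$. Given $x\in P_{ST}(G)$, we call a vertex $v$ *open* if some tree of $F$ has degree larger than $b(v)$ at $v$, and *closed* otherwise. An open vertex has $|\delta^*(v)|\geqslant b(v)+1$. It is *critical* if equality holds, and *rich* otherwise. For a critical vertex $v$, some tree of $F$ contains all of $\delta^*(v)$.

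The point $x$ will only move within its current face, so $F$ and $E^*$ can only shrink. Hence closed vertices stay closed. A critical vertex stays critical, with the same set $\delta^*(v)$, until it becomes closed.

### 2.1 Counting Fractional Edges

The first two statements of the next lemma are standard. The third says that if there are about $\dim F$ critical vertices, then on average they have at most about three fractional edges.

**Lemma 3.** *Let $x\in P_{ST}(G)$ and let $U$ be a set of critical vertices. Then there are at most $2\dim F$ fractional edges, we have $z(E^*)\leqslant\dim F$, and*

$$z(E^*)+\sum_{v\in U}\big(f(v)-1\big)\leqslant3\dim F.\tag{2}$$

*Proof.* Call a non-empty set $S\subseteq V$ *tight* if $x(E[S])=|S|-1$. Let $\mathcal{L}$ be a maximal laminar family of tight sets. It contains $V$ and all singletons. By uncrossing [7, 10], the vectors $\chi^{E^*[S]}$ with $S\in\mathcal{L}$ span the corresponding vectors of all tight sets.

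For $S\in\mathcal{L}$ with $|S|\geqslant2$, let $m_S\geqslant2$ be the number of children of $S$ in $\mathcal{L}$. Let $E_S$ consist of the edges of $E^*$ that join two different children, and put $k_S:=|E_S|$. The sets $E_S$ partition $E^*$, and within $\mathbb{R}^{E^*}$ the affine hull of $F$ is given by the equations $x(E_S)=m_S-1$. Thus

$$\dim F=\sum_S(k_S-1)\qquad\text{and}\qquad z(E_S)=k_S-m_S+1\leqslant k_S-1.$$

If $k_S=1$, the edge in $E_S$ is not fractional, and otherwise $k_S\leqslant2(k_S-1)$. This proves the first two statements.

For (2), let $\varphi(S):=\min\{2,|S\cap U|\}$ and $\Delta_S:=\sum_R\varphi(R)-\varphi(S)\geqslant0$, where $R$ ranges over the children of $S$. The sum of all $\Delta_S$ telescopes to $|U|-\varphi(V)\leqslant|U|$. Let $o_S$ be the number of ends of fractional edges of $E_S$ that lie in $U$, so that $\sum_So_S=\sum_{v\in U}f(v)$. It suffices to prove $z(E_S)+o_S\leqslant3(k_S-1)+\Delta_S$ for each $S$, that is,

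$$2k_S-o_S\geqslant4-m_S-\Delta_S.\tag{3}$$

The right-hand side is at most $2$. So (3) holds if $k_S=1$, as then $o_S=0$. It also holds if $k_S\geqslant2$ and at most one child meets $U$, as then $o_S\leqslant k_S$. In the remaining case, $k_S\geqslant2$ and at least two children meet $U$. The right-hand side of (3) then equals $6-m_S-\sum_R\varphi(R)$, and the left-hand side is at least the number of ends of edges of $E_S$ outside $U$.

If $m_S=2$, the right-hand side counts the children that contain exactly one vertex of $U$. Every tree of $F$ has exactly one edge in $E_S$, so a critical vertex is incident to at most one edge of $E_S$. Each such child therefore contains at least $k_S-1\geqslant1$ ends outside $U$.

If $m_S\geqslant3$, the right-hand side is at most $1$, and it is positive only if some child is disjoint from $U$. That child contains an end of an edge of $E_S$, because the trees of $F$ are connected on $S$. □

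### 2.2 Forming Stars

Every open vertex will have one of three roles: it is *plain*, a *centre* or a *satellite*. A centre $v$ comes with a set $K_v$ of incident edges, called *spokes*, and a threshold $t_v>1$. Each spoke $e$ comes with an affine function $r_e$ of $x$, its *reserve*, which is non-negative on $[0,1]^E$. Spokes and reserves persist after their centre has become closed. All other edges are *ordinary*.

The *income* of a critical vertex $v$ that is not a centre is the affine function

$$I_v:=\sum_{e\in\delta^*(v)\text{ ordinary}}\frac{z(e)}2\ +\sum_{e\in\delta^*(v)\text{ spoke}}\big(z(e)-r_e\big).$$

We maintain one constraint for each open vertex $v$, namely

$$\begin{aligned}
x(\delta(v))&\leqslant b(v)-0.97&&\text{if $v$ is plain,}\\
I_v&\geqslant1.017&&\text{if $v$ is a satellite,}\\
z(K_v)&\geqslant t_v&&\text{if $v$ is a centre.}
\end{aligned}\tag{4}$$

Closed vertices have no role and no constraint. Initially, $x=x^*$, all open vertices are plain, and there are no spokes.

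Centres and satellites will always be critical, and no spoke will be incident to a plain vertex. By (4), a rich vertex then has $z(\delta^*(v))\geqslant2.97$. A plain critical vertex has $z(\delta^*(v))\geqslant1.97$, or equivalently $I_v\geqslant0.985$. The next lemma provides the spokes and reserves.

**Lemma 4.** *Let $v$ be a vertex with $f(v)\leqslant3$ and $z(\delta^*(v))\geqslant1.97$. There are a set $K$ of fractional edges at $v$, a number $t>1$, and affine functions $(r_e)_{e\in K}$, non-negative on $[0,1]^E$, with the following properties.*

1. *At the current point, $z(K)\geqslant t$, and every $e\in K$ has $z(e)\geqslant1/4$ and $r_e\leqslant z(e)/2-0.032$.*
2. *At every point of $[0,1]^E$ with $z(K)=t$, we have $\sum_{e\in K}\min\{r_e,z(e)\}\geqslant1.017$.*

*Proof.* The vertex $v$ has two or three fractional edges. Denote them by $e_i$, ordered so that their current spares satisfy $s_1\geqslant s_2\geqslant s_3$, where $s_3:=0$ if there is no third edge.

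Assume first that $s_1/2+s_2\geqslant1.049$, and hence also $s_2/2+s_1\geqslant1.049$. We set

$$K:=\{e_1,e_2\},\qquad t:=1.017,\qquad r_{e_1}:=t-z(e_2),\qquad r_{e_2}:=t-z(e_1).$$

The two inequalities are exactly the required upper bounds on the reserves. They also give $s_1\geqslant s_2\geqslant0.549$, so the first property holds. Whenever $z(K)=t$, we have $r_e=z(e)$ for both $e\in K$, which gives the second property.

Otherwise, $s_1+s_2<1.549$, so there is a third edge and $s_3>0.421$. We set

$$K:=\{e_1,e_2,e_3\},\qquad t:=1.39,\qquad r_e:=0.39\,x(K\setminus\{e\})=0.39\big(2-z(K)+z(e)\big).$$

At the current point, $z(K)\geqslant1.97$, and so

$$\frac{z(e)}2-r_e\geqslant0.11\,z(e)-0.39\cdot0.03\geqslant0.11\cdot0.421-0.0117>0.032.$$

This proves the first property. If $z(K)=t$, the sum in the second property is $\sum_{e\in K}\min\{0.39(0.61+z(e)),\,z(e)\}$. This is a concave function on the polygon $\{z\in[0,1]^K\mid z(K)=1.39\}$, whose extreme points are the permutations of $(1,0.39,0)$. Its value at each of them is $0.6279+0.39+0>1.017$. □

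We call a vertex $v$ *eligible* if it is plain and critical, $f(v)\leqslant3$, and no edge $e\in\delta^*(v)$ with $z(e)\geqslant1/4$ leads to a rich vertex. To *form a star* at an eligible vertex $v$, we make $v$ a centre, with spokes, threshold and reserves from Lemma 4. Every plain vertex at the other end of a new spoke becomes a satellite.

This operation preserves all our requirements. The new spokes were ordinary because $v$ was plain. They have spare at least $1/4$, so none of them leads to a rich vertex, and all new satellites are critical. The constraint of $v$ holds by Lemma 4. Finally, let $u$ be an old or new satellite incident to a new spoke $e$. Its income was at least $0.985$, and turning $e$ into a spoke raises it by $z(e)/2-r_e\geqslant0.032$. Hence $I_u\geqslant1.017$.

A centre is *loose* if its constraint is strict, and *tight* otherwise. Let $W$ be the set of all open vertices except for the loose centres. Once all possible stars have been formed, $W$ is smaller than $\dim F$ by a constant factor.

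**Lemma 5.** *Assume that (4) holds. Then every open vertex $v$ has $f(v)\geqslant2$. If moreover no vertex is eligible, then $|W|\leqslant\frac{1032}{1033}\dim F$.*

*Proof.* Each constraint in (4) implies $z(\delta^*(v))>1$. For satellites, this uses that reserves are non-negative, and for centres that $K_v\subseteq\delta^*(v)$ and $t_v>1$. As every edge of $E^*$ has spare less than one, we get $f(v)\geqslant2$.

For the second statement, we distribute the spare of each edge $e\in E^*$ among its endpoints in $W$.

- If $e$ is ordinary, a rich endpoint receives $0.35\,z(e)$ and a centre receives nothing. Any other endpoint in $W$ receives $0.65\,z(e)$ if the opposite endpoint is rich, and $0.5\,z(e)$ otherwise.
- If $e$ is a spoke, its centre receives $\min\{r_e,z(e)\}$, provided that it lies in $W$. The other endpoint receives the possibly negative amount $z(e)-r_e$ if it is a satellite, and nothing otherwise.

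Since $r_e\geqslant0$, each edge hands out at most $z(e)$ in total.

A rich vertex receives at least $0.35\cdot2.97>1.033$. We claim that a critical vertex $v\in W$ receives at least

$$1.033-0.016\,\big(f(v)-1\big).$$

This quantity is at most $1.017$ because $f(v)\geqslant2$, and it is at most $0.985$ if $f(v)\geqslant4$. A tight centre receives at least $1.017$ by Lemma 4. A satellite receives at least its income, which is at least $1.017$. A plain critical vertex receives at least its income, which is at least $0.985$, and this suffices if $f(v)\geqslant4$. If instead $f(v)\leqslant3$, then, as $v$ is not eligible, an edge of spare at least $1/4$ joins it to a rich vertex. So it receives at least $0.985+0.15/4>1.017$. This proves the claim.

Let $U$ be the set of critical vertices in $W$. Summing over $W$ gives

$$1.033\,|W|\leqslant z(E^*)+0.016\sum_{v\in U}\big(f(v)-1\big)\leqslant1.032\dim F.$$

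The last step adds $0.984$ times the inequality $z(E^*)\leqslant\dim F$ to $0.016$ times (2). □

## 3 Walking to a Tree

We now move $x$ randomly while keeping the constraints (4). The walk is the sub-isotropic rounding of Bansal [1], with step lengths adapted to our additional inequalities. It rests on the following result of Bansal and Garg, which is [1, Theorem 2.5] with parameters $a=\varepsilon/2$ and $\eta=2/\varepsilon$.

**Lemma 6** (Bansal and Garg [2]). *Let $N\geqslant1$ and $\varepsilon>0$, and let $Y\subseteq\mathbb{R}^N$ be a subspace of dimension at least $\varepsilon N$. Then there is a non-zero positive semidefinite matrix $Q$ with column space contained in $Y$ and $Q\preceq\frac2\varepsilon\operatorname{diag}(Q)$.*

Fix a parameter $L\geqslant1$, and let $\kappa:=4132$ and $\beta:=8\kappa$. Starting from $x=x^*$, we repeat the following steps while $x$ is not integral.

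1. Form stars until no vertex is eligible.
2. Let $Y$ be the space of directions parallel to $F$ along which the left-hand sides in (4) are constant for all $v\in W$. Choose a non-zero positive semidefinite matrix $Q$ with column space in $Y$ and $Q\preceq\kappa\operatorname{diag}(Q)$.
3. Using a spectral decomposition, write $Q=\sum_jq_jy_jy_j^\top$ with $q_j>0$, $y_j\in Y$ and $\|y_j\|_1=1$. Let $\ell_j$ be the largest $\ell\leqslant1/L$ such that both points $x\pm\ell y_j$ lie in $F$ and satisfy (4).
4. Pick $j$ with probability proportional to $q_j/\ell_j^2$. Replace $x$ by $x+y$, where $y=\pm\ell_jy_j$ with a uniformly random sign.

To see that $Q$ exists, let $N$ be the number of fractional edges. The vectors in $Y$ are supported on these edges, and Lemmas 5 and 3 give

$$\dim Y\geqslant\dim F-|W|\geqslant\frac{\dim F}{1033}\geqslant\frac N{2066}.$$

So Lemma 6 applies. Moreover, $\ell_j>0$, because $x$ lies in the relative interior of $F$ and only the strict constraints of loose centres can vary along $Y$. The probabilities in step 4 make $\mathbb{E}[yy^\top]$ a positive multiple of $Q$. Consequently,

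$$\mathbb{E}\big[(h^\top y)^2\big]\leqslant\kappa\sum_{e\in E}h(e)^2\,\mathbb{E}\big[y(e)^2\big]\qquad\forall h\in\mathbb{R}^E.\tag{5}$$

**Lemma 7.** *The walk ends after $O(L^2|V||E|)$ iterations in expectation. The resulting tree has the first two properties of Theorem 1, and it satisfies (1) whenever $\|a\|_\infty\leqslant\ln L$.*

An iteration needs one semidefinite program, linear algebra, and standard optimisation and line searches over faces of $P_{ST}(G)$. We treat these as exact operations on real numbers. The usual proof of Bernstein's inequality only uses exponents with $\|a\|_\infty\leqslant3$, so $L=21$ already gives the type of concentration obtained in [1].

*Proof of Lemma 7.* Call an iteration *short* if the chosen index has $\ell_j<1/L$. For at least one of the two signs, a short iteration lowers $\dim F$ or makes a loose centre tight. A tight centre stays tight until it is closed, and each vertex becomes a centre at most once. So these events occur at most $|E|+|V|$ times, and the expected number of short iterations is at most $2(|E|+|V|)$.

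Averaged over the sign, an iteration raises $\|x\|_2^2$ by $\|y\|_2^2$. This is at least $1/(L^2|E|)$ unless the iteration is short. As $\|x\|_2^2\leqslant|V|$, the expected number of the remaining iterations is at most $L^2|V||E|$.

The walk is a bounded martingale, so the final tree $T$ has marginals $x^*$. At the end there are no fractional edges, so by Lemma 5 no vertex is open. This means that $\deg_T(v)\leqslant b(v)$ for all $v$.

For (1), we use a power of the classical pessimistic estimator for Chernoff bounds (see [8] for its use in pipage rounding). Let $w(e):=\exp(a(e))-1$ and

$$\Psi(x):=\prod_{e\in E}\big(1+w(e)x(e)\big)^{1/\beta}.$$

The right-hand side of (1) is $\Psi(x^*)$, and the left-hand side is $\mathbb{E}[\Psi(\chi^T)]$. Since $\Psi$ is bounded on $[0,1]^E$, it suffices to show that no iteration increases $\Psi$ in expectation.

Fix the current point $x$, and put $h(e):=w(e)/(1+w(e)x(e))$ and $u(e):=h(e)y(e)$. Then $|h(e)|\leqslant\exp(|a(e)|)-1<L$, so $\|u\|_1<1$. Using $\ln(1+s)\leqslant s-s^2/4$ for $|s|<1$, we get

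$$\frac{\Psi(x+y)}{\Psi(x)}=\prod_{e\in E}\big(1+u(e)\big)^{1/\beta}\leqslant\exp\Big(\frac{u(E)}\beta-\frac{\|u\|_2^2}{4\beta}\Big).$$

We average over the sign of $y$, and use $\cosh s\leqslant1+s^2$ and $\exp(-s)\leqslant1-s/2$ for $s\in[0,1]$. This gives

$$\frac{\mathbb{E}[\Psi(x+y)]}{\Psi(x)}\leqslant1+\frac{\mathbb{E}[u(E)^2]}{\beta^2}-\frac{\mathbb{E}[\|u\|_2^2]}{8\beta}.$$

By (5), $\mathbb{E}[u(E)^2]\leqslant\kappa\,\mathbb{E}[\|u\|_2^2]$. As $\beta=8\kappa$, the right-hand side is at most one. □

It remains to remove the restriction on $a$.

*Proof of Theorem 1.* Lemma 7 gives a distribution on the spanning trees of $G$ for each $L\in\mathbb{Z}_{>0}$. There are finitely many trees, so a subsequence of these distributions converges. The first two properties pass to the limit. For each fixed $a$, inequality (1) holds for all large $L$, and hence in the limit. □

## 4 A Lower Bound for Fractional Degree Bounds

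Fix a rational $\alpha\in(0,3/4)$. We will build a graph in which using one particular edge forces a tree through a sequence of binary choices. Each such sequence ends with the tree containing all edges at a vertex that sees at least $1+\alpha$ units of spare.

The spares are governed by the following definition. We consider pairs $(a,t)$ of rational numbers with $a\geqslant0$ and $0<t<1$. A pair is *fatal* if this can be derived by finitely many applications of two rules:

- **(F1)** If $a+t\geqslant1+\alpha$, then $(a,t)$ is fatal.
- **(F2)** If $(a+t,w)$ and $(t,1-w)$ are fatal for some $w\in(0,1)$, then $(a,t)$ is fatal.

**Lemma 8.** *There is a fatal pair of the form $(0,t_0)$.*

We first show how the lemma yields the desired instance.

*Proof of Theorem 2.* To *attach a square* with parameter $w$ to an oriented edge $(u,v)$, we add two new vertices $p,q$ and three edges with

$$x^*(up)=1-w,\qquad x^*(vq)=w,\qquad x^*(pq)=1.$$

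The two fractional edges, oriented as $(u,p)$ and $(v,q)$, are the *children* of $(u,v)$. Their spares are $w$ and $1-w$.

Start with a single edge $(u_0,v_0)$ of value one and attach a square with parameter $t_0$. Give its child $e_0$ with tail $u_0$ the label $(0,t_0)$. Now follow a derivation of this fatal pair. If the label $(a,t)$ of an edge $(u,v)$ is derived by (F2) using $w$, attach a square with parameter $w$ to $(u,v)$. Label $(u,p)$ by $(a+t,w)$ and $(v,q)$ by $(t,1-w)$. The labelled edges form a finite binary tree with root $e_0$, and the labels of its leaves satisfy (F1). By induction, if an edge has label $(a,t)$, then $t$ is its spare, and $a$ is the total spare of those proper ancestors that are incident to its tail.

Call the tail of a leaf a *terminal*. Each endpoint of a labelled edge other than a leaf is incident to exactly one child of that edge. Hence the fractional edges at a terminal $u$ form a descending path in the binary tree, ending in the leaf. By (F1), their total spare is at least $1+\alpha$. So $x^*$ satisfies the degree bounds

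$$d(u):=\begin{cases}|\delta(u)|-1-\alpha&\text{if $u$ is a terminal,}\\|\delta(u)|&\text{otherwise.}\end{cases}$$

Taking all edges of value one and one child from each square always gives a spanning tree. Choosing the children at random according to $x^*$ shows that $x^*\in P_{ST}(G)$. Thus $x^*\in P_{BDST}(G,d)$.

Now consider any decomposition of $x^*$. All its trees contain the edges of value one. The vertex set present after any number of attachments is tight, so each of these trees contains exactly one child from every square. Since $x^*(e_0)=1-t_0>0$, one of the trees contains $e_0$. Starting at $e_0$ and always passing to the child in this tree, we reach a leaf that lies in the tree together with all its ancestors. The tree therefore contains every edge at the corresponding terminal $u$, and its degree there is $d(u)+1+\alpha$.

In particular, $x^*$ lies outside the convex hull of the trees with violation less than $1+\alpha$. A separating hyperplane gives costs under which all those trees are more expensive than $x^*$. □

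*Proof of Lemma 8.* For rational $p$, let $\Pi(p)$ be the statement that every pair $(a,t)$ with $a\leqslant1$ and $a/2+t\geqslant p$ is fatal. The statement $\Pi(3/2)$ holds because there are no such pairs. We show that for $p\geqslant1$,

$$\Pi(p)\quad\text{implies}\quad\Pi(p+\alpha-3/4).$$

As $\alpha<3/4$, finitely many applications give $\Pi(p)$ for some $p\in(0,1)$, and then $(0,p)$ is fatal.

Assume $\Pi(p)$ with $p\geqslant1$. We first claim that every pair with

$$a+\tfrac32t\geqslant p+\alpha\tag{6}$$

is fatal. If (F1) does not apply, then $w:=1+\alpha-a-t$ is positive, and (6) gives $1-w\geqslant p-t/2>0$. The pair $(a+t,w)$ is fatal by (F1), and $(t,1-w)$ is fatal by $\Pi(p)$. So (F2) proves the claim.

Now let $a\leqslant1$ and $a/2+t\geqslant p+\alpha-3/4$. Then $0<p+\alpha-t\leqslant5/4$, so

$$w:=1-\tfrac23(p+\alpha-t)$$

lies in $(0,1)$. The pair $(t,1-w)$ satisfies (6) with equality. The pair $(a+t,w)$ satisfies (6) because

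$$a+t+\tfrac32w=2\big(\tfrac a2+t\big)+\tfrac32-(p+\alpha)\geqslant p+\alpha.$$

Hence $(a,t)$ is fatal by (F2). □

## 5 Final Remarks

The distribution in Theorem 1 has the largest possible entropy up to a constant factor. Fix a tree $T_0$, apply (1) with $a=M$ on $T_0$ and $a=-M$ elsewhere, and let $M\to\infty$. This gives

$$\Pr[T=T_0]^{\beta}\leqslant\prod_{e\in T_0}x^*(e)\prod_{e\notin T_0}\big(1-x^*(e)\big).$$

Taking logarithms and averaging over $T_0$ shows that $T$ has entropy at least $\frac1\beta\sum_eH(x^*(e))$, where $H$ is the binary entropy function. No distribution with marginals $x^*$ has entropy above $\sum_eH(x^*(e))$. In particular, for integral bounds, a half-integral LP solution with $N$ fractional edges has $2^{\Omega(N)}$ trees of violation at most one in its minimal face of $P_{ST}(G)$, even if it is an extreme point of the LP.

For rational degree bounds, we have not determined the optimal violation. It lies between $7/4$ and $1.97$, with or without concentration. Our lower bound relies on preserving marginals or costs, so it does not apply to the unweighted problem. Finally, inequality (2) is the one place where our argument needs more than the face structure of a matroid base polytope. We leave open whether Theorem 1 extends to arbitrary matroids in which every element lies in at most two degree constraints [9].
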